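# Fisher's discriminant on log-concave data: A universal exponent of stochastic separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correctors of Artificial Intelligence (AI) systems use Fisher's linear discriminant to separate errors from correctly processed data. For general isotropic log-concave distributions in $\mathbb R^n$, random samples are Fisher-separable up to size $\exp(c\sqrt n)$, and this order cannot be improved. We ask how many points of a larger sample are responsible for the failure. The answer depends on the typical value, rather than the mean, of the probability $p_y$ that a random point is inseparable from a given point $y$.

We prove that, for every isotropic log-concave distribution, every small threshold $\alpha$ and large $n$, one has $\ln p_y=-\alpha^2n/2+O(\alpha^3n)$ outside a set of probability $O(\exp(-c\alpha^3\sqrt n))$. To leading order, this is the value for the uniform distribution on a sphere. Below the sample size $\exp(\alpha^2n/2-O(\alpha^3n))$, deleting a vanishing fraction of the sample makes it Fisher-separable. Above $\exp(\alpha^2n/2+O(\alpha^3n))$, every Fisher-separable subset is a vanishing fraction of the sample. The error term $\alpha^3n$ and the power $\sqrt n$ are optimal.

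## 1. Introduction

### 1.1. Correctors of AI systems and excluded volumes

A corrector must recognise a situation $x$ in which an AI system has failed, without reacting to the situations $y$ that the system handles well. In the scheme of Gorban, Golubkov, Grechuk, Mirkes and Tyukin [1], the data are centred and whitened, and $x$ is *Fisher-separable* from $y$ with threshold $\alpha\in(0,1]$ if
$$(x,y)\le\alpha(x,x).\tag{1}$$
A finite set is Fisher-separable if (1) holds for all ordered pairs of its distinct points. The rule needs no training.

Inequality (1) fails exactly when $x$ lies in the *excluded ball*
$$B_y=\{x:\ \|x-y/(2\alpha)\|<\|y\|/(2\alpha)\}.$$
If $x$ has distribution $\mu$, the probability of failure is $p_y=\mu(B_y)$. For a random data point $y$, this is a random variable, and its distribution was proposed in [1] as a description of the separability of the data. For the uniform distribution on a sphere,
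$$\ln p_y\sim\frac n2\ln(1-\alpha^2).\tag{2}$$

### 1.2. Log-concave data and blessing of dimensionality

For general isotropic log-concave distributions, the known guarantee is much weaker than (2) suggests. Samples are Fisher-separable up to size $\exp(c\sqrt n)$ [1, Corollary 2], and the power $\sqrt n$ is optimal [2, Example 4]. To reach exponential sizes, the recent work [3] replaces Fisher's discriminant by hyperplanes that, in the general log-concave case, depend on the whole distribution.

However, one bad pair is enough to make a sample inseparable. We therefore ask: *how much of an exponentially large log-concave sample must be deleted to make the rest Fisher-separable?*

Almost nothing must be deleted up to a critical size, and almost everything beyond it. The logarithm of this size is $(1+O(\alpha))\,\alpha^2n/2$ for all isotropic log-concave distributions. No symmetry, independence of coordinates or sub-Gaussian decay is assumed.

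### 1.3. The contents of this paper

Sec. 2 collects the results we use and estimates how covariance matrices change under tilting. In Sec. 3 we bound $p_y$ from above on an explicit convex set of almost full probability (Theorem 1). In Sec. 4 we prove a matching lower bound, which survives conditioning on arbitrary sets that are not too small (Theorem 2). Sec. 5 answers the question above (Theorem 3), and Sec. 6 shows that the error terms are sharp.

### 1.4. Historical context

Exponential Fisher separability is known for balls and bounded product distributions [4], and for sub-Gaussian, strongly log-concave and rotation invariant log-concave distributions [1, 2]. These theorems bound the mean of $p_y$, which is not exponentially small in the general log-concave case. Empirical values of $p_y$ are used to estimate data dimension [5, 6]. To our knowledge, their typical size for general log-concave data has not been determined before.

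Central limit theorems for the inner product of independent log-concave vectors [7, 8] concern deviations of order $\sqrt n$, whereas we need order $n$. Brazitikos [9] compares convex functions of log-concave and Gaussian vectors. His comparison offers another route to upper bounds on typical $p_y$, but it inflates the variance by a large factor and so loses the exponent.

Our proofs rest on the recent solutions of the Kannan–Lovász–Simonovits (KLS) and slicing problems [10, 11, 12], and on an estimate of Chen and Klartag [13]. Several techniques also have precedents. Covariances along Gaussian tilts are controlled through variances of quadratic forms in [14, 15, 16], and covariance determinants through relative entropy in [17]. Propositions 1–3 are in this spirit. The use of convex potentials and conditional covariances in entropic transport follows [18, 19]. The deletion in Sec. 5 is the expurgation device of coding theory, and the converse uses the counting method of Kleitman and Winston [20].

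## 2. Log-concave distributions in high dimension: preliminaries

A distribution is *log-concave* if it has a density $e^{-V}$ with $V$ convex, possibly taking the value $+\infty$. It is *isotropic* if its mean is zero and its covariance is the identity $I$. We write $D(\rho\|\mu)$ for relative entropy, $h$ for differential entropy, $W_1$ for the Kantorovich distance, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\mu_S$ for $\mu$ conditioned on $S$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

### 2.1. Known results

**(A) KLS theorem** ([10, Theorem 1.1], building on work of Song and Zhang; see also [11]). There is an absolute constant $\kappa$ such that $\operatorname{Var}F(z)\le\kappa\,\mathbb E\|\nabla F(z)\|^2$ for every isotropic log-concave vector $z$ and every locally Lipschitz, square integrable $F$.

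Let $\mu$ be the law of $z$. For a symmetric matrix $P$, a 1-Lipschitz function $F$ and a probability measure $\rho$, it follows that
$$\operatorname{Var}(z,Pz)\le4\kappa\|P\|_{HS}^2,\tag{3}$$
$$\mathbb E\exp\big(c_0|F(z)-\mathbb EF(z)|\big)\le2,\tag{4}$$
$$W_1(\rho,\mu)\le C\big(1+D(\rho\|\mu)\big).\tag{5}$$
Here (3) is immediate and (4) is the Gromov–Milman inequality [21]. By (4) and the variational formula for entropy, $c_0(\mathbb E_\rho F-\mathbb E_\mu F)\le D(\rho\|\mu)+\ln2$. Kantorovich duality then gives (5).

**(B) Slicing theorem** [12]. Isotropic log-concave densities on $\mathbb R^k$ are bounded by $C^k$. Hence $h(z)\ge\frac12\ln\det\operatorname{Cov}z-Ck$ for every log-concave $z$ in $\mathbb R^k$.

**(C) Brascamp–Lieb inequality** [22]. If a density is $e^{-t\|x\|^2/2}$ times a log-concave function, then its covariance is at most $I/t$.

**(D) Stein kernel** ([13, Theorem 1.5, formulas (11), (23), and the end of Section 3]; the kernel was introduced in [23]). Call a log-concave distribution *regular* if it is carried by a bounded open convex set on which $V$ is smooth and is bounded together with each of its derivatives. If $y$ is regular and isotropic, there is a field $\tau$ of symmetric positive semidefinite matrices such that, for every smooth map $m$ with Jacobian $m'$,
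$$\mathbb E(y,m(y))=\mathbb E\operatorname{Tr}\big(\tau(y)m'(y)\big),\qquad\mathbb E\tau(y)=I,\qquad\mathbb E\|\tau(y)\|_{HS}^2\le2n.$$
Every isotropic log-concave distribution is a $W_1$-limit of regular isotropic ones.

**(E) Entropic couplings** [24]. Let $\mu',\nu'$ be compactly supported and let $\lambda\ge0$. The functional $\lambda\mathbb E_\pi(x,y)-D(\pi\|\mu'\otimes\nu')$ has a unique maximiser among couplings $\pi$ of $\mu'$ and $\nu'$. Its density with respect to $\mu'\otimes\nu'$ is $e^{\lambda(x,y)-f(x)-g(y)}$, where $g$ is continuous and $f(x)=\ln\int e^{\lambda(x,y)-g(y)}d\nu'(y)$. In particular, $f$ is convex and Lipschitz.

### 2.2. Covariance under tilting

Let $\rho_0$ be log-concave, and let $w$ be a concave function of at most quadratic growth with $\int e^wd\rho_0<\infty$. Define the probability measure $\rho_1\propto e^w\rho_0$ and put
$$J=\mathbb E_{\rho_1}w-\mathbb E_{\rho_0}w=D(\rho_1\|\rho_0)+D(\rho_0\|\rho_1).\tag{6}$$
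We measure the deviation of a covariance from $I$ by $\ell(\rho)=\|\ln\operatorname{Cov}\rho\|_{HS}$.

**Proposition 1.** $|\ell(\rho_1)-\ell(\rho_0)|\le2\sqrt{\kappa J}$.

*Proof.* For $0\le u\le1$, the measure $\rho_u\propto e^{uw}\rho_0$ is log-concave. These measures are bounded by a fixed multiple of $\rho_0+\rho_1$, which justifies differentiation of moments. In particular, $J=\int_0^1\operatorname{Var}_u w\,du$.

Let $m_u$ and $A_u$ be the mean and covariance of $\rho_u$, and put $z=A_u^{-1/2}(x-m_u)$. Since $A_u'=\operatorname{Cov}_u\big((x-m_u)(x-m_u)^\top,w\big)$,
$$\frac d{du}\ell(\rho_u)^2=2\operatorname{Tr}\big((\ln A_u)A_u^{-1}A_u'\big)=2\operatorname{Cov}_u\big((z,(\ln A_u)z),w\big).$$
By (3), this is at most $4\ell(\rho_u)\sqrt{\kappa\operatorname{Var}_uw}$ in absolute value. So, for $\epsilon>0$, the derivative of $\sqrt{\ell(\rho_u)^2+\epsilon}$ is at most $2\sqrt{\kappa\operatorname{Var}_uw}$ in absolute value. Integrate, apply the Cauchy–Schwarz inequality and let $\epsilon\to0$. ∎

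Very large eigenvalues need a stronger estimate.

**Proposition 2.** *If $\rho_0$ is isotropic and $L\ge2$, then the number $k$ of eigenvalues of $\operatorname{Cov}\rho_1$ that are at least $L$ satisfies $k\le CJ/\sqrt L$.*

*Proof.* Proposition 1 gives $k\ln^22\le4\kappa J$. We may therefore assume that $k\ge1$ and that $L$ exceeds a large absolute constant.

Project both measures onto the span of the $k$ corresponding eigenvectors. Let $e^{-V}$ be the projected density of $\rho_0$, which is isotropic and log-concave. Let $z$ have the projected law of $\rho_1$. By Jensen's inequality and the Gaussian maximum entropy property, $V(0)\le\int Ve^{-V}\le\frac k2\ln(2\pi e)$. By (B),
$$u:=\frac{h(z)-V(0)}k\ge\frac12\ln L-C\ge3.$$
Put $r=e^{u-1}>1$. Relative entropy is nonnegative, so
$$\mathbb EV(z/r)\ge h(z/r)=h(z)-k\ln r=V(0)+k.$$
Convexity gives $V(z)-V(0)\ge r\big(V(z/r)-V(0)\big)$, and hence $\mathbb EV(z)\ge V(0)+rk$. Projection does not increase relative entropy. Therefore
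$$J\ge\mathbb EV(z)-h(z)\ge k(e^{u-1}-u)\ge\tfrac12ke^{u-1}\ge ck\sqrt L.\qquad∎$$

Now let $\mu$ be isotropic and log-concave, let $0<t\le1$, and define
$$\Phi(\xi)=\ln\int e^{(\xi,x)-t\|x\|^2/2}\,d\mu(x).\tag{7}$$
The tilt of $\mu$ by $w(x)=(\xi,x)-t\|x\|^2/2$ has mean $m(\xi)=\nabla\Phi(\xi)$ and covariance $A(\xi)=\nabla^2\Phi(\xi)$. By (C), $A(\xi)\le I/t$. Let $J(\xi)$ denote the quantity (6) for this tilt.

**Proposition 3.** *For all $\xi\in\mathbb R^n$ and $s>0$, with $\sigma=\max\{s,t\}$,*
$$J(\xi)+t\|m(\xi)\|^2\le2(\xi,m(\xi))+\kappa t^2n,\tag{8}$$
$$\big\|(1+s)A(\xi)(I+sA(\xi))^{-1}-I\big\|_{HS}^2\le CJ(\xi)\,(1+\sigma^{-3/2}).\tag{9}$$

*Proof.* Let $a_i$ be the eigenvalues of $A$. By Proposition 1, $n-\operatorname{Tr}A\le\sum|\ln a_i|\le2\sqrt{\kappa nJ}$. Hence
$$J+\frac t2\|m\|^2=(\xi,m)+\frac t2(n-\operatorname{Tr}A)\le(\xi,m)+\frac J2+\frac{\kappa t^2n}2,$$
which is (8).

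The matrix in (9) has eigenvalues $(a_i-1)/(1+sa_i)$. If $a_i<2$, the absolute value of this number is at most $2|\ln a_i|$, so these indices contribute at most $CJ$. If $a_i\ge2$, it is at most $\min\{a_i,1/\sigma\}$, because $a_i\le1/t$. By Proposition 2, these indices contribute at most
$$\int_0^{1/\sigma}2L\,\#\{i:a_i\ge\max(L,2)\}\,dL\le CJ\sigma^{-3/2}.\qquad∎$$

## 3. Excluded volume of a typical point

In this section $0<\alpha\le1/2$ and $t=2\alpha^2$. The function $\alpha(x,y)-\alpha^2\|x\|^2$ is positive on $B_y$, so
$$p_y\le e^{\Phi(\alpha y)}.\tag{10}$$
We allow $y$ to have a distribution different from $\mu$.

**Proposition 4.** *If $y$ is isotropic and log-concave, then $\mathbb E\Phi(\alpha y)\le-\alpha^2n/2+C\alpha^3n$.*

The difficulty is that the Hessian of $\Phi$ may have eigenvalues as large as $1/t$. We use a centred version of the Moreau envelope to cap them at a level $1/s$, and then integrate over $s$.

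*Proof.* Put $\Delta(\lambda)=\mathbb E\Phi(\lambda y)-\Phi(0)$ for $\lambda>0$.

*Step 1: an integral formula.* For $s>0$, define
$$H(s)=\min_\xi\ \mathbb E\left[\Phi(\xi)-\Phi(0)+\frac{\|\lambda y-\xi\|^2}{2s}\right],$$
where $\xi=\xi(y)$ runs over square integrable maps with $\mathbb E\xi=0$. The functional is strongly convex, and it is differentiable because $\nabla\Phi$ is Lipschitz. It has a unique minimiser $\xi_s$, and $m(\xi_s)+(\xi_s-\lambda y)/s$ is almost surely constant. With $u_s=m(\xi_s)$, this says that
$$\lambda y-\xi_s=s(u_s-\mathbb Eu_s).\tag{11}$$

Let $v(s)=\mathbb E\|u_s-\mathbb Eu_s\|^2$. As a minimum of affine functions of $1/s$, the function $H$ is concave in $1/s$ and hence locally Lipschitz. Wherever it is differentiable,
$$H'(s)=-\frac{\mathbb E\|\lambda y-\xi_s\|^2}{2s^2}=-\frac{v(s)}2.$$
Jensen's inequality and the choice $\xi=0$ give $0\le H(s)\le\lambda^2n/(2s)$. The tangent plane to $\Phi$ at $\lambda y$ and the choice $\xi=\lambda y$ give
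$$\Delta(\lambda)-\frac s2\mathbb E\|m(\lambda y)\|^2\le H(s)\le\Delta(\lambda).$$
Thus $H(\infty)=0$ and $H(0+)=\Delta(\lambda)$, so
$$\Delta(\lambda)=\frac12\int_0^\infty v(s)\,ds.\tag{12}$$

*Step 2: a recursive inequality.* By convexity and (11),
$$\Phi(2\lambda y)\ge\Phi(\xi_s)+(u_s,2\lambda y-\xi_s)=\Phi(\xi_s)+(u_s,\xi_s)+2s(u_s,u_s-\mathbb Eu_s).$$
Since $\mathbb E\Phi(\xi_s)\ge\Phi(0)$, we obtain $\mathbb E(u_s,\xi_s)\le\Delta(2\lambda)$. By (8),
$$\mathbb EJ(\xi_s)\le K:=2\Delta(2\lambda)+4\kappa\alpha^4n.$$

The map $\xi\mapsto\xi+sm(\xi)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^n$. Thus (11) defines $\xi_s$ smoothly for all $y$, and the Jacobian of $u_s$ is $\lambda A(I+sA)^{-1}$ with $A=A(\xi_s)$.

Consequently, the Jacobian of $y\mapsto(1+s)u_s-\lambda y$ is $\lambda$ times the matrix in (9). Apply (A) to each coordinate of this map. The triangle inequality in $L^2$ gives
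$$(1+s)\sqrt{v(s)}\le\lambda\sqrt n+C\lambda\sqrt K\,(1+\sigma^{-3/4}).$$
With respect to the probability measure $(1+s)^{-2}ds$ on $(0,\infty)$, the integral of $\sigma^{-3/4}$ is at most $C$, and that of $\sigma^{-3/2}$ is at most $C/\sqrt t$. So (12) yields
$$\Delta(\lambda)\le\frac{\lambda^2}2\left(n+C\sqrt{nK}+\frac{CK}\alpha\right).\tag{13}$$

*Step 3: iteration.* From $\nabla^2\Phi\le I/t$ and $\mathbb Ey=0$ we get $\Delta(\lambda)\le\lambda^2n/(2t)$, and so $\Delta(8\alpha)\le16n$. Three applications of (13) give, in turn,
$$\Delta(4\alpha)\le C\alpha n,\qquad\Delta(2\alpha)\le C\alpha^2n,\qquad\Delta(\alpha)\le\frac{\alpha^2n}2+C\alpha^3n.$$
Finally, $\Phi(0)+\alpha^2n$ is the relative entropy of $\mu$ with respect to its tilt at $\xi=0$. By (6) and (8), it is at most $J(0)\le4\kappa\alpha^4n$. Adding the bounds on $\Phi(0)$ and $\Delta(\alpha)$ completes the proof. ∎

**Theorem 1.** *There are absolute constants $C_1$ and $c_1\in(0,1]$ with the following property. Let $\mu$ be isotropic and log-concave, and let $0<\alpha\le1/2$. On the convex set*
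$$G=\{y:\ \Phi(\alpha y)\le-\alpha^2n/2+C_1\alpha^3n\}$$
*we have $p_y\le\exp(-\alpha^2n/2+C_1\alpha^3n)$. For every isotropic log-concave $\nu$,*
$$\nu(G)\ge1-4\exp(-c_1\alpha^3\sqrt n).$$

*Proof.* The first claim is (10). Put $F(y)=\Phi(\alpha y)$. By (8), $\|m(0)\|^2\le\kappa tn$. Since $m$ is $1/t$-Lipschitz,
$$\|\nabla F(y)\|\le\alpha\sqrt{\kappa tn}+\|y\|/2.$$
Let $\widetilde F$ be the supremum of the affine functions tangent to $F$ at points of the ball $\|y\|\le2\sqrt n$. Then $\widetilde F$ is $C\sqrt n$-Lipschitz, $\widetilde F\le F$, and $\widetilde F=F$ on this ball. For $y\sim\nu$, two applications of (4) give
$$\mathbf P(F>\mathbb EF+\alpha^3n)\le\mathbf P(\|y\|>2\sqrt n)+\mathbf P(\widetilde F>\mathbb E\widetilde F+\alpha^3n)\le4e^{-c_1\alpha^3\sqrt n}.$$
Now apply Proposition 4. ∎

**Corollary 1.** *For every isotropic log-concave $\mu$ and every $\alpha\in(0,1]$, there is a convex set $G$ with $\mu(G)\ge1-4e^{-c\alpha^3\sqrt n}$ and the following property. If $Y\subset G$ and $|Y|<\theta e^{c\alpha^2n}$, then a point $x\sim\mu$ is Fisher-separable from all points of $Y$, with threshold $\alpha$, with probability greater than $1-\theta$.*

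*Proof.* Apply Theorem 1 with the threshold $\min\{\alpha,1/2,1/(4C_1)\}$ and use the union bound. Raising the threshold to $\alpha$ only shrinks the excluded balls. ∎

This is a counterpart of [1, Theorem 1] for all isotropic log-concave distributions, with $G$ in place of the unit ball. As there, the set $Y$ need not be random.

## 4. Lower bound for the excluded volume

**Theorem 2.** *There are absolute constants $\alpha_0>0$ and $C_2$ with the following property. Let $0<\alpha\le\alpha_0$, $n\ge\alpha^{-18}$ and $\delta=e^{-\alpha^3\sqrt n}$. Let $\mu,\nu$ be isotropic and log-concave, and let $S,T$ be Borel sets with $\mu(S)\ge\delta$ and $\nu(T)\ge\delta$. Then*
$$\int\mu_S(B_y)\,d\nu_T(y)\ge\exp(-\alpha^2n/2-C_2\alpha^3n).$$

*Proof.* We construct a coupling of $\mu_S$ and $\nu_T$ under which (1) usually fails, and bound its relative entropy with respect to the independent coupling. Throughout, $\alpha_0$ is sufficiently small. The assumption on $n$ gives $n^{-1/3}\le\alpha^6$ and $1\le n^{1/3}\le\alpha^3\sqrt n$.

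*Step 1: approximation.* In this proof put $t=n^{-1/3}$. By (8), the tilt of $\mu$ by $-t\|x\|^2/2$ has $J\le\kappa n^{1/3}$. Let $\mu'$ be this tilt conditioned on a centred ball. If the ball is large enough, then (6) and Proposition 1 give
$$D(\mu'\|\mu)\le Cn^{1/3},\qquad\ell(\mu')\le Cn^{1/6}.$$
Also $\mathbb E_{\mu'}\|x\|^2\le n$, because $d\mu'/d\mu$ is a nonincreasing function of $\|x\|$. By (D), choose a regular isotropic $\nu'$ with $W_1(\nu',\nu)\le1$.

*Step 2: a coupling with prescribed correlation.* Let $\pi_\lambda$ be the maximiser in (E), let $\Psi(\lambda)$ be the maximal value, and put $q(\lambda)=\mathbb E_{\pi_\lambda}(x,y)$.

If $\lambda_k\to\lambda$, every weak limit point of $\pi_{\lambda_k}$ is a maximiser at $\lambda$, by lower semicontinuity of $D$. Compactness and uniqueness show that $q$ is continuous. The function $\Psi$ is convex with subgradient $q$, and $\Psi(0)=q(0)=0$. Hence $\Psi(\lambda)=\int_0^\lambda q$.

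Under $\pi_\lambda$, the law of $x$ given $y$ is the tilt of $\mu'$ by the concave function $\lambda(x,y)-f(x)$. For this tilt, write $m_y$ for the mean, $A_y$ for the covariance and $J_y$ for the quantity (6). The map $y\mapsto m_y$ is smooth with Jacobian $\lambda A_y$, and $A_y\le I/t$ by (C).

When (6) is averaged over $y\sim\nu'$, the terms containing $f$ cancel, since the first marginal of $\pi_\lambda$ is $\mu'$. As $\nu'$ is centred, we get $\mathbb EJ_y=\lambda q(\lambda)$. Now use (D), the matrix inequality $A_y\ge I+\ln A_y$, and Proposition 1:
$$q(\lambda)=\lambda\,\mathbb E\operatorname{Tr}(\tau(y)A_y)\ge\lambda\Big(n-\sqrt{2n}\,\big(Cn^{1/6}+2\sqrt{\kappa\lambda q(\lambda)}\big)\Big).$$
Considering separately the cases $q(\lambda)\le\lambda n$ and $q(\lambda)>\lambda n$, we obtain, for $0\le\lambda\le4\alpha$,
$$q(\lambda)\ge(1-C\alpha)\lambda n,\qquad\Psi(\lambda)\ge\lambda^2n/2-C\alpha^3n.$$

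Put $\beta=\alpha+7\alpha^2$. By continuity, there is $\lambda\le4\alpha$ with $q(\lambda)=\beta n$. Fix this $\lambda$ and write $\pi=\pi_\lambda$. Since $\lambda\beta-\lambda^2/2\le\beta^2/2$,
$$D(\pi\|\mu'\otimes\nu')=\lambda\beta n-\Psi(\lambda)\le\alpha^2n/2+C\alpha^3n.\tag{14}$$

*Step 3: concentration of the inner product.* Conditioning on $y$ and applying (A) gives
$$\operatorname{Var}_\pi(x,y)=\mathbb E(y,A_yy)+\operatorname{Var}(y,m_y)\le\frac nt+\kappa\,\mathbb E\|m_y+\lambda A_yy\|^2\le Cn^{5/3}.$$
By Chebyshev's inequality, outside an event of probability $C\alpha^2$,
$$(x,y)\ge(\beta-\alpha^2)n.\tag{15}$$

*Step 4: transport to $S$ and $T$.* We have $D(\mu_S\|\mu)=\ln(1/\mu(S))\le\alpha^3\sqrt n$, and similarly for $T$. By (5), both $W_1(\mu',\mu_S)$ and $W_1(\nu',\nu_T)$ are at most $C\alpha^3\sqrt n$. Take Markov kernels that realise these two distances. Apply them, with independent randomness, to the points $x,y$ drawn from $\pi$. We obtain $x'\sim\mu_S$ and $y'\sim\nu_T$. By Markov's inequality, outside an event of probability $C\alpha$,
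$$\|x-x'\|\le\alpha^2\sqrt n,\qquad\|y-y'\|\le\alpha^2\sqrt n.\tag{16}$$
By (4), outside an event of probability $2\delta^{-1}e^{-c_0\alpha\sqrt n/3}+2e^{-c_0\sqrt n}\le C\alpha$,
$$\|x'\|^2\le(1+\alpha)n,\qquad\|y\|\le2\sqrt n.\tag{17}$$
When (15)–(17) hold,
$$(x',y')=(x,y)+(x'-x,y)+(x',y'-y)\ge(\alpha+2\alpha^2)n>\alpha\|x'\|^2.$$
Thus $x'\in B_{y'}$ with probability at least $1-C\alpha$.

Let $Q$ be the probability of the same event under $\mu_S\otimes\nu_T$. This is the integral in the theorem. The kernels send $\mu'\otimes\nu'$ to $\mu_S\otimes\nu_T$. Relative entropy does not increase under the kernels or under passing to the indicator of the event, so
$$(1-C\alpha)\ln(1/Q)\le D(\pi\|\mu'\otimes\nu')+\ln2.$$
Together with (14), this proves the theorem. ∎

Put $C_3=\max\{C_1,C_2\}+1$, and decrease $\alpha_0$ so that $C_3\alpha_0\le1/4$.

**Corollary 2.** *Let $0<\alpha\le\alpha_0$ and $n\ge\alpha^{-18}$. Let $\mu,\nu$ be isotropic and log-concave, and let $y\sim\nu$. With probability at least $1-5e^{-c_1\alpha^3\sqrt n}$,*
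$$\left|\ln p_y+\frac{\alpha^2n}2\right|\le C_3\alpha^3n.$$

*Proof.* The upper bound is Theorem 1. Let $T=\{y:\ln p_y<-\alpha^2n/2-C_2\alpha^3n\}$. Theorem 2 with $S=\mathbb R^n$ shows that $\nu(T)<\delta$. ∎

## 5. Stochastic separation theorem with deletion of points

**Theorem 3.** *Let $x_1,\dots,x_M$ be i.i.d. points from an isotropic log-concave distribution $\mu$ in $\mathbb R^n$. Let $0<\alpha\le\alpha_0$ and $n\ge\alpha^{-18}$, and put $\varepsilon=3\exp(-c_1\alpha^3\sqrt n/2)$. Separability refers to the threshold $\alpha$.*

*(a) If $\ln M\le\alpha^2n/2-C_3\alpha^3n$, then with probability at least $1-\varepsilon$ the sample has a Fisher-separable subset of at least $(1-\varepsilon)M$ points.*

*(b) If $\ln M\ge\alpha^2n/2+C_3\alpha^3n$, then with probability at least $1-\varepsilon$ every Fisher-separable subset of the sample has at most $\varepsilon M$ points.*

*Proof.* (a) Delete $x_j$ whenever its excluded ball contains another sample point. The remaining set is Fisher-separable. By Theorem 1, a given point is deleted with probability at most
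$$1-\mu(G)+M\sup_{y\in G}p_y\le4e^{-c_1\alpha^3\sqrt n}+e^{-\alpha^3n}\le\varepsilon^2.$$
Markov's inequality for the number of deleted points gives the claim.

(b) Let $\delta$ be as in Theorem 2, and put $p=\exp(-\alpha^2n/2-C_2\alpha^3n)$. For a finite set $F\subset\mathbb R^n$, define
$$S_F=\mathbb R^n\setminus\bigcup_{y\in F}B_y,\qquad T_F=\{y\in S_F:\ \mu(B_y\cap S_F)<p\delta\}.$$
Then $\mu(T_F)<\delta$. Otherwise, Theorem 2 with $\nu=\mu$ and $S=T=T_F$ would give a point $y\in T_F$ with $\mu(B_y\cap T_F)\ge p\delta$.

Let $Z$ be any Fisher-separable subset of the sample. Start with $F=\varnothing$. As long as some $y\in Z\setminus F$ satisfies $\mu(B_y\cap S_F)\ge p\delta$, add it to $F$. Each addition lowers $\mu(S_F)$ by at least $p\delta$, so the process stops with $|F|\le k:=\lfloor1/(p\delta)\rfloor$. Separability gives $Z\setminus F\subset S_F$, and the stopping rule then gives $Z\setminus F\subset T_F$.

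There are at most $(M+1)^k$ sets of at most $k$ indices. Fix one of them and condition on the corresponding set $F$ of sample points. The other points fall in $T_F$ independently, each with probability less than $\delta$. By Chernoff's bound, the probability that more than $2\delta M$ of them do so is at most $e^{-\delta M/3}$.

The function $M/\ln(M+1)$ is increasing, $M\ge e^{\alpha^3n}/p$, and $\alpha^3n\ge n^{5/6}$. For sufficiently small $\alpha_0$, it follows that
$$\frac M{\ln(M+1)}\ge\frac{e^{\alpha^3n}}{pn}\ge\frac6{p\delta^2}.$$
Thus $k\ln(M+1)\le\delta M/6$. By the union bound, outside an event of probability $e^{-\delta M/6}\le e^{-1/\delta}\le\varepsilon$, every Fisher-separable $Z$ satisfies
$$|Z|\le k+2\delta M\le3\delta M\le\varepsilon M.\qquad∎$$

**Remark 1.** The deletion rule in (a) uses only inner products of sample points, and its analysis needs only pairwise independence. Every sample point, even a deleted one, is separable from all other retained points.

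**Remark 2.** Separability is preserved when the threshold increases. So for every threshold in $[\alpha_0,1]$, a sample of $e^{cn}$ points becomes Fisher-separable, with high probability, after deletion of a fraction $O(e^{-c\sqrt n})$.

**Remark 3.** Suppose that in (a) we also delete $x_j$ when $B_{-x_j}$ contains another sample point. Theorem 1 applies to the law of $-x_j$, so the bound on the probability of deletion doubles. The retained points are quasiorthogonal:
$$|(x_i,x_j)|\le\alpha\min\{\|x_i\|^2,\|x_j\|^2\}\le\alpha\|x_i\|\,\|x_j\|\qquad(i\ne j).$$

## 6. Sharpness of the estimates: An exponential case study

Let $\mu=\nu$ be the law of a vector whose coordinates are independent copies of $\zeta$, where $\zeta+1$ is standard exponential. This distribution is isotropic and log-concave, and $\mathbb E\zeta^3=2$.

**Example 1** (The term $\alpha^3n$ is necessary). Let $\eta$ be an independent copy of $\zeta$. For $\lambda>0$, put
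$$\psi(\lambda,\eta)=\ln\mathbb E_\zeta\,e^{\lambda(\eta\zeta-\alpha\zeta^2)},\qquad\varphi(\lambda)=\mathbb E\psi(\lambda,\eta).$$
We have $-\lambda\alpha\le\psi\le\lambda\eta^2/(4\alpha)$, so $\varphi$ is finite, convex and differentiable.

Let $\alpha$ be small and $\lambda\le2\alpha$. For $|\eta|\le\alpha^{-1/2}$, the cumulant expansion gives
$$\psi=-\lambda\alpha+\tfrac12\lambda^2\eta^2-2\lambda^2\alpha\eta+\tfrac13\lambda^3\eta^3+O\big(\alpha^4(1+\eta^4)\big).$$
The remainder is uniform because the intermediate tilts have density at most $Ce^{|\zeta|/2}$ with respect to the law of $\zeta$. The remaining values of $\eta$ contribute $O(\alpha^4)$ to the mean, by the exponential tail of $\eta$. Hence
$$\varphi(\lambda)=-\lambda\alpha+\tfrac12\lambda^2+\tfrac23\lambda^3+O(\alpha^4),$$
and $\varphi$ attains its minimum inside $(0,2\alpha)$.

By the law of large numbers, $n^{-1}\sum_i\psi(\lambda,y_i)\to\varphi(\lambda)$ almost surely. Chernoff's bound and the Gärtner–Ellis tilting argument at the minimiser give
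$$\frac{\ln p_y}n\longrightarrow\min_{\lambda>0}\varphi(\lambda)=-\frac{\alpha^2}2+\frac{2\alpha^3}3+O(\alpha^4)$$
in probability. So the order of the error in Corollary 2 is optimal.

**Example 2** (The power $\sqrt n$ is necessary). This is the mechanism of [2, Example 4]. Write $\bar x$ for the last $n-1$ coordinates of $x$, and let
$$S=\{\sqrt n\le x_1\le2\sqrt n,\ \|\bar x\|^2\le2n\},\qquad T=\{y_1\ge9\sqrt n,\ \|\bar y\|^2\le2n\}.$$
For large $n$, both sets have probability at least $e^{-10\sqrt n}$. For $x\in S$ and $y\in T$, we have $(x,y)\ge7n>\|x\|^2$. Therefore, for every threshold, $p_y\ge e^{-10\sqrt n}$ on $T$, and $\mathbb Ep_y\ge e^{-20\sqrt n}$.

A Fisher-separable set must avoid $S$ or avoid $T$. So if $M\ge e^{11\sqrt n}$, then with probability tending to one at least $\frac12e^{-10\sqrt n}M$ points have to be deleted.

## 7. Summary

- For all isotropic log-concave distributions, the typical value of $\ln p_y$ is $-\alpha^2n/2$, with a relative error $O(\alpha)$ that cannot be improved.
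- The known barrier $\exp(c\sqrt n)$ is caused by a fraction $\exp(-c\sqrt n)$ of the data. After these points are deleted, Fisher's discriminant separates exponentially large samples.
- The sample size $\exp(\alpha^2n/2+O(\alpha^3n))$ is a threshold. Above it, no selection of points can retain a fixed positive fraction of the sample and be Fisher-separable.

## 8. Conclusion and outlook

For correctors, Corollary 1 means that the untrained rule (1) isolates a random error from exponentially many stored situations, provided that these lie in one convex set of almost full probability.

The results also bear on the measurement of dimension. Inverting (2) gives the estimate $2\ln p/\ln(1-\alpha^2)$. If $p$ is the mean of $p_y$, this estimate is at most $40\sqrt n/\alpha^2$ for the $n$ independent attributes of Sec. 6. If $p$ is the median of $p_y$, then under the conditions of Corollary 2 it equals $(1+O(\alpha))n$ for every isotropic log-concave distribution.

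Our statements assume exact whitening and no projection onto the unit sphere. We have not optimised the constants or the condition $n\ge\alpha^{-18}$, so the theorems give no numerical guarantees in moderate dimensions. For thresholds near one, we have shown that the exponent is bounded below by a positive absolute constant. Its worst-case value over log-concave distributions remains open.
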